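# Who Pays for the Privacy Blanket? Optimal Weighted Summation in the Single-Message Shuffle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balle, Bell, Gascón and Nissim (CRYPTO 2019) showed that summing $n$ numbers from $[0,1]$ with one shuffled message per user has mean squared error $\Theta(n^{1/3})$. In their model all users run the same randomizer, so all contribute equally to the *privacy blanket*. We ask what happens when the sum has public weights and each user may run a different randomizer.

We determine the optimal error for every weight vector, up to absolute constant factors and an additive term of the order of the variance of the curator's Gaussian mechanism. First, we give a protocol in which the lightest users supply the blanket and the error due to it scales with their weights. Adding light users to a sum can therefore reduce its error from $n^{1/3}$ to that of the Gaussian mechanism. Second, we prove a matching lower bound for arbitrary user-dependent randomizers and arbitrary analyzers. For equal weights it shows that the protocol of Balle et al. remains optimal in this larger class, including its dependence on $\varepsilon$ and $\delta$. The lower bound rests on our third contribution, an inequality for estimating a sum from shuffled messages that are not identically distributed.

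## 1 Introduction

In the shuffle model of differential privacy [BEM+17, CSU+19, EFM+19], users randomize their data and an untrusted analyzer receives the messages in random order. For real summation with one message per user, Balle et al. [BBGN19] found the optimal mean squared error to be $\Theta(n^{1/3})$, between the constant error of the curator model and the linear error of the local model. Their protocol rounds inputs to a grid. A few users, chosen at random, send a uniform grid point instead of their input, and these messages form a blanket that hides the others.

The blanket has two costs. It adds noise to the sum, and it displaces the inputs of the users who supply it. When all users matter equally, the two costs have the same order.

Many sums, however, have public weights, such as sampling weights in a survey or dataset sizes in federated averaging. Suppose user $i$ holds a weighted value $x_i\in[0,w_i]$, where $w_1\ge\dots\ge w_n\ge0$ are public, and the goal is to estimate $\sum_i x_i$. The Laplace mechanism [DMNS06] gives error $O(w_1^2/\varepsilon^2)$ in the curator model and $O(\sum_i w_i^2/\varepsilon^2)$ in the local model. Which function of the weights governs the shuffle model, and who should supply the blanket?

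Users with different weights have no reason to run the same randomizer. User-dependent randomizers are mentioned as a possible relaxation in [BBGN20, Section 2.4], but the single-message summation lower bounds we know of [BBGN19, GKMP20, AFN+24, TL26] assume a common randomizer. They therefore do not answer our question even for equal weights.

### 1.1 Overview of Our Results

Throughout the paper we assume $w_1>0$ and

$$0<\varepsilon\le1,\qquad 0<\delta\le\min\{1/n,(\varepsilon/4)^4\},\qquad n\ge C_0c,\quad\text{where } c=\frac{\log(1/\delta)}{\varepsilon^2}.\tag{1}$$

Here $C_0$ is a large absolute constant. All constants hidden by asymptotic notation are absolute. Let $\mathrm{OPT}(w)$ be the optimal worst-case mean squared error of an $(\varepsilon,\delta)$-DP single-message protocol. Define

$$\|w\|_*=\Big(\sum_{i=1}^n (w_i/i)^{2/3}\Big)^{3/2},\qquad 
\Psi(w)=\min_{b\in[n]}\Big\{\frac{c^2\|w\|_*^2}{b^2}+\sum_{i>n-b}w_i^2\Big\}.$$

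The first quantity is a Lorentz quasi-norm. For $n$ unit weights, $\|w\|_*^2=\Theta(n)$.

**Theorem 1.1.** *Under (1), every weight vector satisfies*
$$\mathrm{OPT}(w)+cw_1^2=\Theta\big(\Psi(w)+cw_1^2\big).$$

The term $cw_1^2$ is the order of the variance of the curator's Gaussian mechanism. Whenever $\Psi(w)$ exceeds a large constant multiple of it, $\mathrm{OPT}(w)=\Theta(\Psi(w))$. Evaluating $\Psi$ gives the following examples.

| Weights | Order of $\mathrm{OPT}(w)+c$ |
|---|---|
| $n$ weights equal to $1$ | $c^{2/3}n^{1/3}$ |
| half equal to $1$, half equal to $\eta\le1$ | $c+c^{2/3}n^{1/3}\eta^{4/3}$ |
| $m$ equal to $1$, and $b\ge(c^2m)^{1/3}$ equal to $0$ | $c+c^2m/b^2$ |

In particular, the error is not monotone in the set of users. Adding $n$ users of weight $n^{-1/4}$ to $n$ users of weight $1$ reduces it to $O(c)$.

#### 1.1.1 A protocol for weighted summation

Our protocol makes the $b$ lightest users into *helpers*. Each helper is assigned an edge of a tree on the grid, and supplies cover by sending a random endpoint of that edge. This protects a grid of about $b/c$ points while adding only $O(cw_1^2)$ to the variance. The two terms of $\Psi$ are the rounding error and the cost of displacing the helpers' inputs.

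Randomized rounding and the blanket come from [BBGN19]. The closest construction is that of Ghazi et al. [GKM+21], who reach curator accuracy with about $\sqrt n$ additional messages, most of them sent in zero-sum groups. Like them, we change basis to make the noise independent. Our users cannot send correlated groups or additional dummy messages, as they do in [GKM+21, CZ22]. Dong et al. [DLF+24] also treat inputs of different magnitudes separately, in a multi-message setting where the magnitudes are private.

#### 1.1.2 A lower bound for user-dependent randomizers

The lower bound of [BBGN19] starts by showing that the best analyzer has the form $\sum_i f(y_i)$. This fails for user-dependent randomizers. Suppose user $i$ holds a uniform bit $x_i$ and sends $i+x_i \bmod n$. The histogram reveals all the bits unless they are all equal, yet every analyzer of the form $\sum_if(y_i)$ has error at least $n/4$.

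We prove a local substitute. In an accurate private protocol, the values that two users attach to the same message almost always differ by about a fixed offset. An attacker can then choose the other inputs so that they avoid any given value of a victim. The cover that remains comes from the lightest users or from inaccurate messages.

For equal weights we obtain $\Omega(n^{1/3}\log^{2/3}(1/\delta)/\varepsilon^{4/3})$. The $\Omega(n^{1/3})$ bound of [BBGN19] allows any fixed $\delta<1/2$, but needs a common randomizer and does not grow with $1/\varepsilon$ or $1/\delta$. Takagi and Liew [TL26] obtain sharp bounds for unbiased protocols with a common randomizer when $\varepsilon=O(\sqrt{\log n/n})$, a regime essentially complementary to (1).

#### 1.1.3 Estimation from non-identical messages

The offsets come from an inequality that does not involve privacy (Theorem 5.1). It says that inconsistent uses of a message add to the error of *every* analyzer, up to a term measuring how well single messages identify their senders.

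Shuffles of non-identical distributions are studied as *permutation mixtures* by Han and Niles-Weed [HN24] and Liang and Han [LH25], who compare them with i.i.d. samples. Our correction term is a logarithmically weighted version of the trace of their overlap matrix. One step of our proof exposes senders in random order, an idea from the entropy bounds on permanents in [Rad97, AR19].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $U-i=U\setminus\{i\}$. For a measure $\rho$ on a finite set, $|\rho|$ is its total mass and $\rho(g)=\sum_y\rho(y)g(y)$. Logarithms are natural unless indicated, and $0/0=0$.

### 2.1 The Single-Message Shuffle Model

A protocol $\mathcal P$ consists of randomizers $\mathcal R_i:[0,w_i]\to\mathbb Y$ with independent coins, and an analyzer $\mathcal A$. The analyzer receives $\mathcal M(\vec x)$, a uniformly random permutation of $(\mathcal R_1(x_1),\dots,\mathcal R_n(x_n))$, or equivalently its multiset of entries. The protocol is $(\varepsilon,\delta)$-DP if

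$$\mathbb E\,G(\mathcal M(\vec x))\le e^\varepsilon\,\mathbb E\,G(\mathcal M(\vec x'))+\delta\tag{2}$$

for all $\vec x,\vec x'$ differing in one coordinate and all measurable $G$ with values in $[0,1]$. This is equivalent to the usual definition with events. The error of the protocol is
$$\mathrm{MSE}(\mathcal P)=\sup_{\vec x}\mathbb E\Big(\mathcal A(\mathcal M(\vec x))-\sum_ix_i\Big)^2.$$

Our protocol uses no public randomness. Our lower bound uses an input distribution that does not depend on the protocol, so it also covers public-coin protocols that are private for every value of the public coins. We make no claim about protocols that are private only on average over those coins.

### 2.2 Weight Classes

For $s\in\mathbb Z$, *class* $s$ is $H_s=\{i:2^s\le w_i<2^{s+1}\}$. Put
$$m_s=|H_s|,\qquad\sigma_s=(m_s4^s)^{1/3},\qquad\sigma=\sum_s\sigma_s .$$
Let $\tau_b=w_{n-b+1}$ be the $b$th smallest weight. We write $f(b)=c^2\|w\|_*^2/b^2$ and $\Lambda(b)=\sum_{i>n-b}w_i^2$, so that $\Psi=\min_b(f+\Lambda)$ and $\Lambda(b)\le b\tau_b^2$.

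**Lemma 2.1.** $\ \frac15\|w\|_*^{2/3}\le\sigma\le3\|w\|_*^{2/3}$.

*Proof.* We have $\sum_{i\in H_s}(w_i/i)^{2/3}\le 2^{2(s+1)/3}\cdot3m_s^{1/3}\le5\sigma_s$. Conversely, $m_s^{1/3}\le\sum_{i:w_i\ge2^s}i^{-2/3}$. Multiply by $2^{2s/3}$, sum over $s$, and use $\sum_{s:2^s\le w_i}2^{2s/3}\le3w_i^{2/3}$. ∎

## 3 The Privacy of a Blanket on a Tree

This section gives a protocol for a group of at most $n$ users whose weights are at most $W$. Fix $k=2^d$ and $\Delta=4W/k$. Messages lie in $\{0,\dots,k\}$, and message $v$ has *value* $v\Delta$. For $x\in[0,4W]$, let $\mathrm{Round}(x)$ be the unbiased randomized rounding of $x/\Delta$ to an adjacent integer.

### 3.1 The Tree Intuition

A user who sends a random endpoint of an edge adds noise along that edge. If every edge of a spanning tree is noisy, moving one message between two grid points can be explained by changing the noise by one along the path between them. We want a tree with short paths, for privacy, and mostly short edges, for accuracy.

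The *level* of $v\in[k]$ is the largest $\ell$ such that $2^\ell$ divides $v$. Its parent is $v^-=v-2^\ell$, and we call $\{v,v^-\}$ *edge* $v$. This defines a tree rooted at $0$ with at most $2^{d-\ell}$ edges of level $\ell$. Levels increase towards the root, so any path has at most two edges of each level. To each edge of level $\ell$ we assign
$$N_\ell=\big\lceil6000\,c\,2^{\min\{\ell,d-\ell\}/2}\big\rceil$$
helpers. This takes at most $\sum_\ell2^{d-\ell}\cdot12000c\,2^{\ell/2}\le C_1ck$ helpers, where $C_1=42000$.

> **Algorithm 1: Summation with a blanket on a tree.**
>
> *An ordinary user* $i$ sends $\mathrm{Round}(x_i)$.
>
> *A helper* $j$ on edge $v_j$ has the public offset $o_j=v_j\Delta$ if $v_j\Delta\le2W$, and $o_j=v_j\Delta-2w_j$ otherwise. With probability $1/2$ she sends $\mathrm{Round}(o_j+2x_j)$. Otherwise she *covers*, sending $v_j$ or $v_j^-$ with equal probability.
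>
> *The analyzer* outputs $\Delta\sum_iy_i-\sum_{\text{helpers }j}\big(o_j/2+(v_j+v_j^-)\Delta/4\big)$.

The offsets ensure that $o_j+2x_j\in[0,4W]$. The output is an unbiased estimate of the sum over all users in the group, including the helpers.

### 3.2 Privacy Analysis of Algorithm 1

The analysis reduces to a binomial mechanism [DKM+06] with a different number of trials in each coordinate.

**Theorem 3.1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP.*

*Proof.* Fix a victim, who may be a helper. By averaging (2), it suffices to compare executions in which she sends two fixed messages $y$ and $y'$. Reveal which other helpers cover, and the messages of all other users who do not cover. This information has the same law in both executions.

Let $n_v$ be the number of other helpers who cover on edge $v$, and let $Z_v\sim\mathrm{Bin}(n_v,1/2)$ count those who send $v$. Let $\chi_v(y)$ indicate that edge $v$ is on the path from $y$ to $0$. With $\mathbf 1_v$ denoting a unit vector, the histogram is a known vector plus
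$$\sum_v\big(Z_v+\chi_v(y)\big)(\mathbf 1_v-\mathbf 1_{v^-}).$$
It is therefore enough to compare $Z+\chi(y)$ with $Z+\chi(y')$. The shifts differ by $\pm1$ on the path $P$ from $y$ to $y'$ and agree elsewhere. Note that $|P|\le k\le n\le1/\delta$.

By Hoeffding's inequality, an edge of level $\ell$ has $n_v<N_\ell/4$ with probability at most $e^{-(N_\ell-1)/32}\le\delta^3$. Hence, except with probability $\delta^2$,
$$r:=\sum_{v\in P}\frac1{n_v}\le\sum_\ell\frac8{N_\ell}\le\frac1{100c}.$$
Condition on such values of $n_v$. After replacing $Z_v$ by $n_v-Z_v$ where the shifts differ by $-1$, the privacy loss is
$$\sum_{v\in P}\log\frac{Z_v+1}{n_v-Z_v}=\sum_{v\in P}\log\frac{1+\zeta_v+2/n_v}{1-\zeta_v},\qquad \zeta_v=\frac{2Z_v}{n_v}-1 .$$
Hoeffding's inequality gives
$$\mathbb P\Big[\sum_{v\in P}\zeta_v>\frac\varepsilon4\Big]\le e^{-\varepsilon^2/(32r)}\le\delta^3,\qquad 
\mathbb P\Big[\zeta_v^2>\frac{\varepsilon}{4rn_v}\Big]\le2e^{-\varepsilon/(8r)}\le2\delta^3 .$$
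Outside these events $|\zeta_v|\le1/2$, so the loss is at most
$$\sum_{v\in P}(2\zeta_v+\zeta_v^2+2/n_v)\le\varepsilon/2+\varepsilon/4+2r\le\varepsilon .$$
The total failure probability is at most $3\delta^2+\delta^3\le\delta$. ∎

## 4 Optimal Weighted Summation

### 4.1 Upper Bound

We first bound the error of one copy of Algorithm 1.

**Lemma 4.1.** *Consider $m$ ordinary users and a set $B$ of at least $C_1c$ available helpers, all with weights at most $W$. Their sum has an unbiased $(\varepsilon,\delta)$-DP protocol with variance*
$$O\Big(\frac{c^2mW^2}{|B|^2}+cW^2+\sum_{j\in B}w_j^2\Big).$$

*Proof.* Let $k$ be the largest power of two with $C_1ck\le|B|$. Run Algorithm 1, treating spare helpers as ordinary users. Each ordinary user contributes variance at most $4W^2/k^2$. This gives the first term for the $m$ users, and $O(cW^2)$ for the spare helpers.

A helper $j$ on an edge of level $\ell$ sends a value within $2w_j+2^\ell\Delta$ of $v_j\Delta$. Her variance is at most $8w_j^2+2\cdot4^\ell\Delta^2$. Finally,
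$$\sum_\ell2^{d-\ell}N_\ell\,4^\ell\Delta^2=O\Big(cW^2\sum_\ell2^{-(d-\ell)/2}\Big)=O(cW^2).\qquad∎$$

We now run one copy per weight class and divide the lightest users among the copies.

**Theorem 4.1.** *There is an unbiased $(\varepsilon,\delta)$-DP protocol with $O(\log n)$-bit messages and $\mathrm{MSE}=O(\Psi(w)+cw_1^2)$.*

*Proof.* For $b\in[n]$, let $S(b)$ be the number of classes that contain one of the first $\max\{n-b,1\}$ users. Call $b$ *feasible* if $b\ge4C_1cS(b)$.

For feasible $b$, form a group for each of these classes $s$, containing its users among the first $n-b$. Distribute the $b$ lightest users as helpers so that group $s$ receives at least $b/(4S(b))+b\sigma_s/(2\sigma)$ of them. This is possible because the ceilings of these numbers sum to at most $3b/4+S(b)\le b$. Any remaining users have weight zero and send a fixed symbol.

Apply Lemma 4.1 to group $s$ with $W=2^{s+1}$, and tag messages by group. The groups are disjoint, so the protocol is private, and it uses $O(n)$ symbols. Its variance is
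$$O\Big(\sum_s\frac{c^2\sigma^2\sigma_s}{b^2}+cw_1^2+\Lambda(b)\Big)=O\big(f(b)+\Lambda(b)+cw_1^2\big)$$
by Lemma 2.1.

It remains to remove the feasibility condition. Since $S$ is non-increasing and $S(n)=1$, the feasible values form an interval $[b_0,n]$ with $b_0\ge2$. Let $\tau=\tau_{b_0-1}$. If $\tau>0$, then $S(b_0-1)\le2+\log_2(w_1/\tau)\le2w_1^2/\tau^2$, and infeasibility gives
$$\Lambda(b_0-1)\le(b_0-1)\tau^2\le8C_1cw_1^2 .$$
This also holds if $\tau=0$. Thus $\Lambda(b_0)=O(cw_1^2)$. If $b^*$ attains the minimum in $\Psi$, take $b=\max\{b^*,b_0\}$. ∎

### 4.2 Lower Bound

Fix an $(\varepsilon,\delta)$-DP protocol and an index $b$ with $\tau_b>0$, to be chosen at the end. Rescale so that $\tau_b=1$, and define the classes after rescaling. Let $L=\{i:w_i<1\}$ and $I=[n]\setminus L$, so that $|L|<b$.

Draw independent inputs, with $X_i$ uniform on $[0,2^s]$ for $i\in H_s\subseteq I$, and $X_i=0$ for $i\in L$. Then
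$$\mathrm{MSE}(\mathcal P)\ge M:=\mathbb E\,\mathrm{Var}\Big(\sum_iX_i\ \Big|\ \mathcal M(\vec X)\Big).$$

We may assume that $\mathbb Y$ is finite. Indeed, the posterior mean of the sum depends only on the membership of the messages in countably many measurable sets. Replacing each message by its membership in the first $k$ sets preserves privacy, and the resulting value of $M$ tends to the original one by martingale convergence.

Let $Y_i=\mathcal R_i(X_i)$ have law $\mu_i$. Following [BBGN19], consider the posterior mean $\phi_i(y)=\mathbb E[X_i\mid Y_i=y]$, set to $0$ if $\mu_i(y)=0$. Put $D_i=\mathbb E(X_i-\phi_i(Y_i))^2$ and $V=\sum_{i\in I}\phi_i(Y_i)$. The variable $V$ is the posterior mean of the sum given the unshuffled messages, so
$$M=\sum_{i\in I}D_i+\mathbb E\,\mathrm{Var}(V\mid\mathcal M(\vec X))\ \ge\ \sum_{i\in I}D_i+\mathbb E\,\mathrm{Var}\big(V\mid\{Y_i\}_{i\in I}\big).\tag{3}$$
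Braces denote a multiset, and the inequality follows by revealing the messages of $L$. Finally, define
$$\lambda=\sum_{i\in I}\mu_i,\quad p_i=\frac{\mu_i}\lambda,\quad\theta(p)=p\log\frac4p,\quad T=\sum_{i\in I}\mathbb E\,\theta(p_i(Y_i)),\tag{4}$$
and let $\Gamma=25000(M+T+b)$.

#### 4.2.1 Reduction to a blanket

An *allocation* is a family of functions $a_i:\mathbb Y\to[0,1]$, $i\in I$, with $\sum_ia_i\le1$. It specifies the share of each message that is charged to each user. The next lemma is our substitute for an additive analyzer. Its proof uses Theorem 5.1, which is proved independently of this section.

**Lemma 4.2.** *For every allocation there are sets $B_i\subseteq\mathbb Y$ and offsets $r_{ij}\in\mathbb R$, for $i,j\in I$, such that the sets*
$$O_{ij}=\{y\notin B_i:|\phi_i(y)-\phi_j(y)-r_{ij}|>1/16\}$$
*satisfy*
$$\max\Big\{\sum_i\mu_i(B_i),\ \sum_{i,j}\sum_{y\in O_{ij}}a_i(y)\mu_j(y)\Big\}\le24(1024M+T)\le\Gamma .$$
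*For the allocation $a_i=p_i$, we have $B_i=\{y:\mu_i(y)=0\}$.*

*Proof.* Write $\psi_{ij}=\phi_i-\phi_j$. A *conflict* for $(i,j)$ is a pair of messages $y,y'$ with $|\psi_{ij}(y)-\psi_{ij}(y')|>1/16$. Consider families of measures $(\pi_{ij})_{i\ne j}$ in which $\pi_{ij}$ is a non-negative combination of the measures $\mathbf 1_y+\mathbf 1_{y'}$ over conflicts for $(i,j)$, subject to
$$\pi_{ij}\le a_i\mu_j/2,\qquad\sum_j\pi_{ij}\le\mu_i/2 .$$
These families form a non-empty compact set. Choose one of maximum total mass $R$.

The measures $\rho_{ij}=\pi_{ij}+\pi_{ji}$ are symmetric and satisfy $\sum_j\rho_{ij}\le\mu_i$. After normalization, each non-zero $\rho_{ij}$ is a mixture of uniform distributions on conflicts, so $\psi_{ij}$ has variance at least $1/1024$ under it. Theorem 5.1 and (3) give $R\le12(1024M+T)$.

Let $B_i=\{y:\sum_j\pi_{ij}(y)=\mu_i(y)/2\}$. Then $\sum_i\mu_i(B_i)\le2R$. By maximality, the set $\{y\notin B_i:\pi_{ij}(y)<a_i(y)\mu_j(y)/2\}$ contains no conflict. Let $r_{ij}$ be the value of $\psi_{ij}$ at any of its points, or $0$ if it is empty, and let $r_{ii}=0$. Then $O_{ii}=\emptyset$, and $a_i\mu_j=2\pi_{ij}$ on $O_{ij}$. The second sum is therefore also at most $2R$.

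Finally, if $a_i=p_i$ and $\mu_i(y)>0$, then $\sum_{j\ne i}\pi_{ij}(y)\le p_i(y)(\lambda(y)-\mu_i(y))/2<\mu_i(y)/2$. ∎

The offsets let us define the blanket seen by user $i$. It bounds the cover that remains near any one of her values when an attacker chooses the inputs.

**Lemma 4.3.** *For every allocation, with $B_i$ as in Lemma 4.2, there are measures $\beta_i$ on $\mathbb Y$ such that:*

1. $\sum_{i\in I}\sum_{y\notin B_i}a_i(y)\beta_i(y)\le\Gamma$.
2. *For every $i\in I$, $t\in\mathbb R$ and $g\ge0$ supported on $\{y:|\phi_i(y)-t|\le1/8\}$, some dataset $\vec z$ satisfies $\sum_{j\in[n]}\mathbb E\,g(\mathcal R_j(z_j))\le2\beta_i(g)$.*

*Proof.* Define
$$\beta_i(y)=\sum_{j\in L}\mu_j(y)+\sum_{j\in I}\mathbb P\big[Y_j=y,\ |\phi_i(y)-r_{ij}-X_j|>1/8\big].$$
For $y\notin B_i$, the event in the second sum implies $y\in O_{ij}$ or $|\phi_j(Y_j)-X_j|>1/16$. By Lemma 4.2, Markov's inequality and $\sum_ia_i\le1$, the sum in claim 1 is at most
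$$|L|+24(1024M+T)+256\sum_jD_j\le\Gamma .$$

For claim 2, set $z_j=0$ on $L$. For $j\in I$, draw $z_j$ from the law of $X_j$ conditioned on $|t-r_{ij}-X_j|>1/4$. This event has probability at least $1/2$. On the support of $g$ it implies $|\phi_i(y)-r_{ij}-X_j|>1/8$. The claimed inequality thus holds on average over $\vec z$, and hence for some $\vec z$. ∎

#### 4.2.2 Two consequences of privacy

The first consequence is that messages cannot identify their senders too well. This removes $T$ from our bounds.

**Lemma 4.4.** *There is an absolute constant $C_2\ge1$ such that $\Gamma\le C_2(M+b)$.*

*Proof.* Use the allocation $a_i=p_i$, and let $\eta=1/550000$. Where $\mu_i(y)>0$, put
$$h_i(y)=\frac{\eta}{\log(4/p_i(y))},\qquad g_{i,t}(y)=\theta(p_i(y))\,\mathbb I\big[|\phi_i(y)-t|\le h_i(y)\big].$$
Set $g_{i,t}=0$ elsewhere, that is, on $B_i$. Note that $h_i\le1/8$ and $0\le g_{i,t}\le2$.

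For an input $t$ of user $i$, take the dataset $\vec z$ that Lemma 4.3 gives for $g_{i,t}$. Compare it with the dataset in which $z_i$ is replaced by $t$. Applying (2) to half the maximum of $g_{i,t}$ over all messages yields
$$\mathbb E\,g_{i,t}(\mathcal R_i(t))\le2e^\varepsilon\beta_i(g_{i,t})+2\delta .$$
Now average over $t$ distributed as $X_i$. Its density is at most $1$, so the average of $g_{i,t}(y)$ is at most $2h_i(y)\theta(p_i(y))=2\eta p_i(y)$. Summing over $i$ gives
$$\sum_i\mathbb E\,g_{i,X_i}(Y_i)\le4e\eta\Gamma+2n\delta\le11\eta\Gamma+2 .$$

The rest of $T$ comes from the events $|\phi_i(Y_i)-X_i|>h_i(Y_i)$. Bound their indicators by $(\phi_i(Y_i)-X_i)^2/h_i(Y_i)^2$ and use $p\log^3(4/p)\le6$. Their contribution is then at most $6\sum_iD_i/\eta^2$. Thus
$$T\le11\eta\Gamma+2+6M/\eta^2 .$$
Since $25000\cdot11\eta=1/2$, substituting into the definition of $\Gamma$ proves the lemma. ∎

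The second consequence is that a revealing set of messages needs $\Omega(c)$ cover. A related bound for binary summation appears in [GKMP20].

**Lemma 4.5.** *Suppose $q=\mathbb P[\mathcal R_i(x)\in E]\ge1/4$ and $q'=\mathbb P[\mathcal R_i(x')\in E]\le1/100$. Then every dataset $\vec z$ satisfies*
$$\gamma:=\sum_{j\ne i}\mathbb P[\mathcal R_j(z_j)\in E]\ge c/20000 .$$

*Proof.* Let $u=100\varepsilon$ and $F=(1+u)^{\#\{\text{messages in }E\}}$. Write $\mathbb E$ and $\mathbb E'$ for expectations when user $i$ holds $x$ and $x'$, and the others hold their entries of $\vec z$. Then
$$\frac{e^\varepsilon\mathbb E'F}{\mathbb EF}=e^\varepsilon\frac{1+q'u}{1+qu}\le\frac{1+5\varepsilon}{1+25\varepsilon}\le1-\frac\varepsilon2 .$$
A user who hits $E$ with probability $q_j$ contributes the factor $1+q_j(1-q_j)u^2/(1+q_ju)^2$ to $\mathbb EF^2/(\mathbb EF)^2$. This factor is at most $\min\{1/q_j,e^{u^2q_j}\}$. Hence $\mathbb EF^2\le4e^{u^2\gamma}(\mathbb EF)^2$.

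Apply (2) to $\min\{1,\alpha F\}$, which lies between $\alpha F-\alpha^2F^2/4$ and $\alpha F$. With $\alpha=\varepsilon\mathbb EF/\mathbb EF^2$ we get
$$\delta\ge\frac{\alpha\varepsilon}2\mathbb EF-\frac{\alpha^2}4\mathbb EF^2=\frac{\varepsilon^2(\mathbb EF)^2}{4\,\mathbb EF^2}\ge\frac{\varepsilon^2}{16}e^{-u^2\gamma}\ge\sqrt\delta\,e^{-u^2\gamma}.$$
Therefore $\gamma\ge\log(1/\delta)/(2u^2)$. ∎

#### 4.2.3 Proof of the lower bound

If class $s$ reports with precision $h_s$, its users have about $2^s/h_s$ revealing sets each. Different classes might try to share the cover for these sets. The next lemma shows that sharing saves only a constant factor.

**Lemma 4.6.** *Let $\mathcal G$ be a set of non-empty classes $s\ge0$. Suppose that for each $s\in\mathcal G$ there is $0<h_s\le1/1200$ with*
$$\sum_{i\in H_s}D_i\le m_sh_s^2/16,\qquad m_s\ge16|\mathcal G|\Gamma .$$
*Then $\Gamma\ge10^{-8}\,c\sum_{s\in\mathcal G}2^s/h_s$.*

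*Proof.* Let $\lambda_s=\sum_{i\in H_s}\mu_i$, and let $\nu=|\mathcal G|^{-1}\sum_{s\in\mathcal G}\lambda_s/m_s$, a probability measure. Call user $j$ *active* at $y$ if $\mu_j(y)>\nu(y)/16$. Define the load
$$\ell_s(y)=\sum_{s'\in\mathcal G,\ s'\le s}\frac{\#\{j\in H_{s'}\text{ active at }y\}}{m_{s'}} .$$

*Step 1: the load is usually bounded.* Fix $s\in\mathcal G$ and let $i$ be uniform in $H_s$. We claim that
$$\mathbb P\big[i\text{ is active at }Y_i,\ \ \ell_s(Y_i)\le80,\ \ |\phi_i(Y_i)-X_i|\le h_s\big]\ge3/4 .\tag{5}$$
Apply Lemma 4.2 with $a_i=\mu_i/\lambda_s$ on $H_s$ and $a_i=0$ elsewhere. Let $\mathcal F$ be the event that $Y_i\notin B_i$ and $|\phi_i(Y_i)-X_i|\le h_s$. It fails with probability at most $\Gamma/m_s+1/16\le1/8$. To bound $\mathbb E[\ell_s(Y_i)\mathbb I_{\mathcal F}]$, split the contribution of each $j\in H_{s'}$ into two cases.

If $\mathcal F$ holds and $Y_i\notin O_{ij}$, then $X_i\in r_{ij}+[-1/8,\,2^{s'}+1/8]$, because $\phi_j$ takes values in $[0,2^{s'}]$. This has probability at most $2\cdot2^{s'-s}$. These terms contribute at most $4$ in total.

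If $y\in O_{ij}$ and $j$ is active at $y$, use
$$\mu_i(y)/m_s\le|\mathcal G|\,a_i(y)\nu(y)\le16|\mathcal G|\,a_i(y)\mu_j(y).$$
By Lemma 4.2, these terms contribute at most $16|\mathcal G|\Gamma/\min_{s'\in\mathcal G}m_{s'}\le1$.

Markov's inequality now gives $\mathbb P[\mathcal F,\ \ell_s(Y_i)>80]\le1/16$. Also, $i$ is inactive at $Y_i$ with probability at most $|\nu|/16=1/16$. This proves (5).

*Step 2: charging the cover.* For $i\in H_s$ with $s\in\mathcal G$, now set
$$a_i(y)=\frac{\mathbb I[i\text{ is active at }y,\ \ell_s(y)\le80]}{80\,m_s},$$
and set $a_i=0$ for other users. Since $\ell_s$ is non-decreasing in $s$, this is an allocation. Let $B_i$ and $\beta_i$ be the corresponding sets and measures from Lemma 4.3.

Fix $s\in\mathcal G$, draw $(i,t)$ uniformly from $H_s\times[0,2^s]$, and put
$$E_{i,t}=\{y\notin B_i:\ a_i(y)>0,\ |\phi_i(y)-t|\le h_s\}.$$
By (5), the mean of $\mathbb P[\mathcal R_i(t)\in E_{i,t}]$ is at least $3/4-\Gamma/m_s\ge1/2$. This quantity is therefore at least $1/4$ with probability at least $1/3$.

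The mean of $\mu_i(E_{i,t})$ is at most $2h_s/2^s\le1/600$. So with probability at least $5/6$ we have $\mu_i(E_{i,t})\le1/100$, and then some input $x'$ has $\mathbb P[\mathcal R_i(x')\in E_{i,t}]\le1/100$.

Both events occur with probability at least $1/6$. When they do, Lemma 4.5 applied to the dataset from Lemma 4.3 gives $2\beta_i(E_{i,t})\ge c/20000$. Hence
$$\frac c{240000}\le\mathbb E\,\beta_i(E_{i,t})\le\frac{160h_s}{2^s}\sum_{i\in H_s}\sum_{y\notin B_i}a_i(y)\beta_i(y).$$
Multiply by $2^s/(160h_s)$, sum over $s$, and use claim 1 of Lemma 4.3. ∎

It remains to choose $b$ and the precisions.

**Theorem 4.2.** *Every $(\varepsilon,\delta)$-DP protocol satisfies $\mathrm{MSE}(\mathcal P)+cw_1^2=\Omega(\Psi(w))$.*

*Proof.* Let $b$ be the least index with $f(b)\le b\tau_b^2$. It exists because $f(n)\le27c^2w_1^2/n\le nw_1^2$, and it has $\tau_b>0$. If $b=1$, then $\Psi\le2w_1^2$ and we are done. Otherwise $\Psi\le2f(b-1)\le8f(b)$.

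Use this $b$ in the construction above, so that $\tau_b=1$, $w_1\ge1$ and $f(b)\le b$. Let $A$ be a large absolute constant. We are done if $f(b)\le Acw_1^2$ or $M\ge b$. In the remaining case,
$$b\ge Acw_1^2,\qquad\|w\|_*^2=f(b)\,b^2/c^2\ge A^2bw_1^4,\qquad\Gamma\le2C_2b .$$
For each non-empty class put
$$K=Ab/c,\qquad K_s=K\sigma_s/\sigma,\qquad h_s=2^s/K_s .$$
Call $\sigma_s/\sigma=K_s/K$ the *share* of class $s$. We discard three kinds of classes.

1. *Classes with $m_s<32C_2bw_1^2$.* These include all $s<0$. Their values $\sigma_s$ sum to at most $3(32C_2bw_1^4)^{1/3}$. By Lemma 2.1, their total share is at most $1/4$ for large $A$.
2. *Classes with $h_s>1/1200$.* Their values $K_s$ sum to at most $2400w_1$, while $K\ge A^2w_1^2$. Their total share is at most $1/4$ for large $A$.
3. *Other classes with $\sum_{i\in H_s}D_i>m_sh_s^2/16=\sigma_s\sigma^2/(16K^2)$.* If their total share is at least $1/4$, then $M\ge\sigma^3/(64K^2)=\Omega(f(b))$ and we are done.

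Otherwise the remaining classes $\mathcal G$ have total share at least $1/4$. Since $|\mathcal G|\le1+\log_2w_1\le w_1^2$, they satisfy the hypotheses of Lemma 4.6. Therefore
$$2C_2b\ge\Gamma\ge10^{-8}cK/4=10^{-8}Ab/4,$$
which is impossible for large $A$. ∎

Theorems 4.1 and 4.2 together prove Theorem 1.1. For unit weights, $\Psi=\Theta(c^{2/3}n^{1/3})$, and this dominates the additive term when $C_0$ is large.

**Corollary 4.2.1.** *Under (1), the optimal error for summing $n$ numbers from $[0,1]$ with one shuffled message per user is*
$$\Theta\big(n^{1/3}\log^{2/3}(1/\delta)/\varepsilon^{4/3}\big),$$
*even when every user may run a different randomizer.*

## 5 Estimation from Shuffled Non-Identical Messages

In this section $I$ is any set of $N$ users with independent messages $Y_i\sim\mu_i$ in a finite set. The $\phi_i$ are arbitrary real functions, $V=\sum_i\phi_i(Y_i)$, and $\lambda,p_i,T$ are as in (4).

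The number $p_i(y)$ is the posterior probability that a single randomly chosen message $y$ came from user $i$. Thus $T$ measures identifiability. It equals $\log(4N)$ for identical laws and $N\log4$ for laws with disjoint supports.

**Theorem 5.1.** *Let $\rho_{ij}=\rho_{ji}$, for $i\ne j$, be measures with $\sum_{j\ne i}\rho_{ij}\le\mu_i$. Suppose $\phi_i-\phi_j$ has variance at least $v\ge0$ under $\rho_{ij}/|\rho_{ij}|$ whenever $\rho_{ij}\neq0$. Then*
$$\mathbb E\,\mathrm{Var}\big(V\mid\{Y_i\}_{i\in I}\big)\ge v\Big(\frac1{12}\sum_{i<j}|\rho_{ij}|-T\Big).$$

We derive the theorem from two lemmas, whose proofs are in Appendix A.

### 5.1 Decoy Senders

Suppose the analyzer is told that a message came from either $i$ or $j$. If it cannot decide which, it incurs error of order $v$, and we show that these errors add up over messages. Its only means of deciding is to work out which of the two users is missing from the remaining messages.

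For $U\subseteq I$, let $Q_U$ be the law of the shuffled tuple of messages of $U$. For $|U|=u\ge1$, put
$$\omega(U)=\frac{(u-1)!\,(N-u)!}{N!},\qquad\omega'(U)=\int_0^1\xi^{u-1}(1-\xi)^{N-u+1}d\xi=\frac{N-u+1}{N+1}\,\omega(U).$$

**Lemma 5.1.** *Under the hypotheses of Theorem 5.1,*
$$\mathbb E\,\mathrm{Var}\big(V\mid\{Y_i\}_{i\in I}\big)\ge v\sum_{i<j}|\rho_{ij}|\sum_{U\ni i,j}\omega'(U)\sum_z\frac{Q_{U-i}(z)\,Q_{U-j}(z)}{Q_{U-i}(z)+Q_{U-j}(z)} .$$

### 5.2 Identifying the Missing User

The second lemma says that, on average, the remaining messages reveal little about who is missing. Let $\lambda_U=\sum_{j\in U}\mu_j$. When $\lambda_U(y)>0$, define the mixture
$$\bar Q_{U,y}=\sum_{j\in U}\frac{\mu_j(y)}{\lambda_U(y)}\,Q_{U-j}.$$

**Lemma 5.2.**
$$\sum_{U\ne\emptyset}\omega(U)\sum_{i\in U}\sum_y\mu_i(y)\,\mathrm{KL}(Q_{U-i}\,\|\,\bar Q_{U,y})\le T .$$

*Proof of Theorem 5.1.* Let $\mathsf h^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$, and recall that $\mathsf h^2\le\mathrm{KL}$. For $\alpha,\alpha'\ge0$ we have
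$$\frac{\alpha\alpha'}{\alpha+\alpha'}\ge\frac{\alpha+\alpha'}4-\frac{(\sqrt\alpha-\sqrt{\alpha'})^2}2 .$$
So the innermost sum in Lemma 5.1 is at least $\frac12-\frac12\mathsf h^2(Q_{U-i},Q_{U-j})$. By the triangle inequality for $\mathsf h$, for each $y$ with $\rho_{ij}(y)>0$ this is at least
$$\tfrac12-\mathrm{KL}(Q_{U-i}\|\bar Q_{U,y})-\mathrm{KL}(Q_{U-j}\|\bar Q_{U,y}).$$
Multiply by $\rho_{ij}(y)\omega'(U)$ and sum. Since $\sum_{U\ni i,j}\omega'(U)=\int_0^1\xi(1-\xi)d\xi=1/6$, the constant terms give $\frac1{12}\sum_{i<j}|\rho_{ij}|$. Since $\omega'\le\omega$ and $\sum_j\rho_{ij}\le\mu_i$, the divergences sum to at most $T$ by Lemma 5.2. ∎

## 6 Conclusion

We have characterized the error of weighted summation with one shuffled message per user. The noise that a blanket adds to the sum can be reduced to the level of the Gaussian mechanism. The cost of the inputs it displaces is unavoidable, and it is optimal to place that cost on the lightest users. When all weights are equal, user-dependent randomizers gain at most a constant factor.

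Our bounds do not determine the error when it is below $cw_1^2$, and they do not cover $\delta>1/n$. We have not optimized the constants. Since Theorem 5.1 makes no privacy assumption, it may help to remove the common-randomizer assumption from other lower bounds on squared error.

## A Proofs

### A.1 Proof of Lemma 5.1

We give the analyzer side information, which can only reduce its error. Put $\rho_{ii}=\mu_i-\sum_{j\ne i}\rho_{ij}$. Draw $\xi$ uniformly from $[0,1]$, and *select* each user independently with probability $1-\xi$. A selected user $i$ with message $y$ picks a decoy $j$, possibly herself, with probability $\rho_{ij}(y)/\mu_i(y)$. She writes a *card* showing $y$ and the unordered label $\{i,j\}$.

The analyzer sees $\xi$, the cards in uniformly random order, and the shuffled messages of the unselected users. This view determines the multiset of all messages. Write it as $(\mathcal O,\vec y)$, where $\vec y=(y_t)$ lists the messages on the cards and $\mathcal O$ is the rest. Let $\mathcal H$ consist of $\mathcal O$, the sender of each card, and the sender of each unselected message.

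Given $\mathcal H$, the $y_t$ are independent, and the message on a card labelled $\{i,j\}$ has law $\rho_{ij}/|\rho_{ij}|$. By symmetry, this law does not depend on which of $i,j$ is the sender. Hence $\vec y$ and $\mathcal H$ are independent given $\mathcal O$.

Draw a second copy $\mathcal H'$ from the law of $\mathcal H$ given $\mathcal O$, conditionally independent of $(\mathcal H,\vec y)$. Since $V$ is a function of $(\mathcal H,\vec y)$,
$$\mathbb E\,\mathrm{Var}(V\mid\mathcal O,\vec y)=\tfrac12\,\mathbb E\big(V(\mathcal H,\vec y)-V(\mathcal H',\vec y)\big)^2 .$$
Given $(\mathcal H,\mathcal H')$, the difference is a constant plus independent terms $\pm(\phi_i-\phi_j)(y_t)$, one for each card on whose sender the two copies disagree. Each term has variance at least $v$. For a card with two distinct names, let $J_t$ indicate that the smaller one is the sender. The copies disagree with conditional probability $2\,\mathrm{Var}(J_t\mid\mathcal O)$, so
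$$\mathbb E\,\mathrm{Var}(V\mid\mathcal O,\vec y)\ge v\,\mathbb E\sum_t\mathrm{Var}(J_t\mid\mathcal O).\tag{6}$$

In the $t$th term, also reveal the senders of all other cards. This can only decrease its expectation. Let $U$ be the set of users who sent none of those cards. Suppose card $t$ has label $\{i,j\}\subseteq U$, and the unselected messages form the tuple $z$.

Either $i$ sent the card and the unselected users are $U-i$, or the same holds for $j$. The two cases have equal probabilities for the selection, the decoys and the order of the cards. Their posterior odds are therefore $Q_{U-i}(z):Q_{U-j}(z)$, and the conditional variance of $J_t$ is
$$\frac{Q_{U-i}(z)\,Q_{U-j}(z)}{(Q_{U-i}(z)+Q_{U-j}(z))^2}.$$
The expected number of cards with data $(\{i,j\},U,z)$ is $\omega'(U)\,|\rho_{ij}|\,(Q_{U-i}(z)+Q_{U-j}(z))$. Multiplying, summing and substituting into (6) proves the lemma. ∎

### A.2 Proof of Lemma 5.2

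Let $i_1,\dots,i_N$ be a uniformly random ordering of $I$. Put $Z_u=Y_{i_u}$ and $U_u=\{i_1,\dots,i_u\}$. For $i\in U$ with $|U|=u$, the event $\{U_u=U,\ i_u=i\}$ has probability $\omega(U)$. Given this event, $Z_u\sim\mu_i$ and $Z_{<u}\sim Q_{U-i}$ are independent. The sum in the lemma therefore equals
$$\sum_{u=1}^N\mathbb E\log\frac{Q_{U_{u-1}}(Z_{<u})}{\bar Q_{U_u,Z_u}(Z_{<u})}.\tag{7}$$

Conditioning on the sender of the last message shows that
$$Q_U(z_{\le u})=\frac{\lambda_U(z_u)}u\,\bar Q_{U,z_u}(z_{<u}).$$
With this substitution (7) telescopes to
$$\mathbb E\log\frac{\prod_u\lambda_{U_u}(Z_u)/u}{Q_I(Z_{\le N})}
=\sum_{u=1}^N\mathbb E\log\frac{N\lambda_{U_u}(Z_u)}{u\,\lambda(Z_u)}-\mathrm{KL}\big(Q_I\,\|\,(\lambda/N)^{\otimes N}\big).$$

Drop the divergence, which is non-negative. The pair $(i_u,Z_u)$ equals $(i,y)$ with probability $\mu_i(y)/N$. Given this, each other user lies in $U_u$ with probability at most $u/N$, so the mean of $\lambda_{U_u}(y)/\lambda(y)$ is at most $p_i(y)+u/N$. By Jensen's inequality, (7) is at most
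$$\sum_{i,y}\mu_i(y)\,\frac1N\sum_{u=1}^N\log\Big(1+\frac{Np_i(y)}u\Big).$$
Finally, for $0<p\le1$,
$$\frac1N\sum_{u=1}^N\log\Big(1+\frac{Np}u\Big)\le\int_0^1\log\Big(1+\frac p\xi\Big)d\xi=(1+p)\log(1+p)-p\log p\le\theta(p),$$
where the last step uses $(1+p)\log(1+p)\le p\log4$, which holds by convexity. Hence (7) is at most $T$. ∎
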